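\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Critical slowing down at multicritical soft edges\\ of invariant random-matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the order of the spectral gap of Dyson's Brownian motion of $N$ levels in a fixed polynomial confinement potential, not necessarily convex, for every $\beta>0$. We assume that Dyson's density occupies a single band and is positive inside it, and that its polynomial factor does not change sign on the real axis. The gap is then comparable to $N^{2/(\gamma+1)}$, where $\gamma$ is the larger of $1$ and the highest order of a real zero of the analytically continued density. Relaxation is therefore slowed by a power of $N$ at multicritical soft edges, and also by zeros lying outside the band. For an arbitrary confining polynomial, the gap has the Gaussian order $N$ if and only if there is a single band and the polynomial factor has no real zero. Both statements extend to the Langevin dynamics of the full Hermitian matrix.
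\end{abstract}

Invariant ensembles of random matrices have had a dynamics since Dyson let their eigenvalues perform a Brownian motion \cite{Dyson}. The same process serves as the stochastic quantization of a matrix model \cite{MP} and as the continuous-time form of Langevin sampling. The static correlations of these ensembles fall into universality classes, with new classes appearing at critical points. One expects a critical point to have a dynamical exponent as well, which describes how the relaxation time grows with the size of the matrix.

Fix $\beta>0$ and a real polynomial $V$ of even degree at least $2$ with positive leading coefficient. The levels $x_1<\dots<x_N$ have probability density proportional to $e^{-\cH}$, where
\begin{equation}
\cH=\beta N\sum_iV(x_i)-\beta\sum_{i<j}\log(x_j-x_i).\label{model}
\end{equation}
For $\beta=2$ they are the eigenvalues of a Hermitian matrix $\mathbf H$ with density proportional to $\exp\{-2N\operatorname{Tr}V(\mathbf H)\}$. Dyson's Brownian motion is the reversible diffusion with generator $\nabla^2-\nabla\cH\cdot\nabla$. Its spectral gap, the inverse of the relaxation time, is
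\begin{equation}
\lambda_N=\inf_f\frac{\cD(f)}{\Var f},\qquad \cD(f)=\E|\nabla f|^2,\label{gap}
\end{equation}
where $f$ runs over nonconstant Lipschitz functions.

The equilibrium measure of $V$ is supported on finitely many bands \cite{DKM}. If there is only one, we move it to $[-1,1]$ by an affine change of variable, which multiplies $\lambda_N$ by a constant. Dyson's density, normalized to mass $N$, is then
\begin{equation}
\nu(x)=\frac N\pi A(x)\sqrt{1-x^2},\qquad
A(x)=\frac1\pi\int_{-1}^1\frac{V'(x)-V'(t)}{x-t}\,\frac{dt}{\sqrt{1-t^2}}.\label{dyson}
\end{equation}
Kanzieper and Freilikher \cite{KF} obtained the polynomial $A$ from Shohat's differential equation. They proposed that this continuation of Dyson's density to the whole real axis governs the correlations in every part of the spectrum. The earlier results closest to ours concern three situations.

$\bullet$ {\it Convex confinement.} If $V''\ge c>0$, the Brascamp--Lieb inequality \cite{BL} gives $\lambda_N\ge c\beta N$. In the Gaussian case the gap is known exactly \cite{CL}.

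$\bullet$ {\it Non-convex confinement.} For regular single-band potentials, Bourgade, Erd\H os and Yau \cite{BEY} proved rigidity and bulk universality. Their functional inequalities concern an auxiliary convexified measure and not the original one. At $N=\infty$ the dynamics can fail to reach equilibrium \cite{BS}, although it does reach it for the quartic double well in its single-band phase \cite{DGM}.

$\bullet$ {\it Multicritical soft edges.} Here $A$ has a zero of even order $m\ge2$ at an endpoint, and the level spacing there is $N^{-2/(2m+3)}$ \cite{BB,KF}. For $\beta=2$ the rigorous static limits involve the Painlev\'e I hierarchy \cite{CV,DDL}, in place of the Bessel-type kernels suggested in \cite{KF}. Neither is used below. We know of no rigorous determination of the relaxation time at such an edge.

Our aim is to show that the continued density determines the order of $\lambda_N$. We assume that
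\begin{equation}
\text{there is a single band,}\qquad A>0\ \text{on }(-1,1),\qquad A\ge0\ \text{on }\mathbb R.\tag{H}
\end{equation}
The last condition says that a level outside the band feels no secondary well. For each real zero $a$ of $A(x)\sqrt{|1-x^2|}$, let $\gamma_a$ be its order. It equals $m_\pm+\frac12$ at $a=\pm1$, with $m_\pm$ even, and it is an even integer at any other zero. Put
\begin{equation}
\gamma=\max\{1,\max_a\gamma_a\},\qquad \ell_a=N^{-1/(\gamma_a+1)},\qquad \ell=N^{-1/(\gamma+1)}.\label{scales}
\end{equation}

\medskip\noindent{\bf Theorem 1.} {\it Under {\rm(H)} there are $c,C>0$, depending only on $V$ and $\beta$, such that for all large $N$}
\begin{equation}
c\,N^{2/(\gamma+1)}\le\lambda_N\le C\,N^{2/(\gamma+1)}.\label{main}
\end{equation}

\noindent{\bf Theorem 2.} {\it Let $V$ be any polynomial as in Eq.~\eqref{model}. Then $\liminf\lambda_N/N>0$ if and only if there is a single band and $A>0$ on $\mathbb R$. In every other case $\lambda_N/N\to0$.}

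\medskip\noindent{\bf Theorem 3.} {\it For $\beta=2$, Theorems 1 and 2 remain true if $f$ in Eq.~\eqref{gap} runs over all Lipschitz functions of $\mathbf H$, with the Hilbert--Schmidt gradient.}

\medskip
Every polynomial $A\ge0$ with the normalization \eqref{dyson} occurs: take for $V'$ the polynomial part of $A(z)\sqrt{z^2-1}$. Here are three examples.
\begin{itemize}
\item For $A\propto(1-x^2)^m$ with even $m\ge2$, the gap is of order $N^{4/(2m+3)}$. Relaxation is slower than in the Gaussian ensemble by the factor $N^{(2m-1)/(2m+3)}$.
\item For $A\propto(x-a)^2$ with $a>1$, the bulk and both edges are regular. Yet the gap is of order $N^{2/3}$, and it is set by a point where the density of states is exponentially small.
\item For $V=gx^4+(1-\frac32g)x^2$ one has $A=4gx^2+2-g$. Convexity is lost at $g=\frac23$, but the gap is of order $N$ for all $0\le g<2$.
\end{itemize}

The lower bound follows the general scheme of a local Poincar\'e inequality combined with a Lyapunov estimate \cite{BBCG}. Parts A--C show that every state $f^2e^{-\cH}$ with $\cD(f)\ll\ell^{-2}\E f^2$ lies mostly on a convex set of rigid configurations. Loop equations are a standard route to rigidity in equilibrium \cite{Joh,BEY,BMP}; here they have to control all such states. Part D shows that $\cH$ is convex on this set up to a bounded perturbation. Part E gives the upper bound, and Part F proves Theorems 2 and 3.

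In Parts A--E we assume (H) and take $N$ large. The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$, of the configuration and of $f$. We write $\ell_\pm,\gamma_\pm$ for the quantities attached to $a=\pm1$, and we set $\nu=0$ outside the band.

\bigskip
{\bf A.} We first show that violating the loop equations costs Dirichlet energy. Let $\sigma=\sum_i\delta_{x_i}-\nu\,dx$, and define
\[
G(z)=\sum_i\frac1{z-x_i},\qquad G_0(z)=\int\frac{\nu(t)\,dt}{z-t},\qquad \Delta=G-G_0,
\]
\[
Y=NV'-G,\qquad Y_0=NV'-G_0=NA(z)\sqrt{z^2-1}.
\]
In the band $Y_0(x+i0)=i\pi\nu(x)$. By (H), $Y_0\ge0$ to the right of the band and $Y_0\le0$ to the left.

For a smooth function $v$ let $X_v=(v(x_1),\dots,v(x_N))$, and write $v[x,t]=(v(x)-v(t))/(x-t)$. For locally Lipschitz $F$, with $v$, $F$ and their derivatives of polynomial growth, integration by parts gives
\begin{equation}
\E[X_v\cdot\nabla F]=\E[F\cL_v],\qquad
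\cL_v=\sum_i(\beta NV'v-v')(x_i)-\beta\sum_{i<j}v[x_i,x_j].\label{ibp}
\end{equation}
There are no boundary terms because the density vanishes at collisions. For $v(x)=1/(w-x)$, the quantity $\cL_v$ equals $-\frac\beta2Y(w)^2-(1-\frac\beta2)Y'(w)$ plus a polynomial in $w$ of degree at most $2\deg V-2$.

We remove this polynomial by averaging. Put $p=\deg V+1$. For $y=\im z>0$ let
\[
\varphi_z(w)=\frac{y^{2p}}{(w-z)^p(w-\bar z)^p},\qquad
M_zF=\frac1{2\pi i}\oint F(w)\varphi_z(w)\,dw,
\]
where the contour consists of the circles of radius $y/4$ about $z$ and $\bar z$. The functional $M_z$ annihilates polynomials of degree at most $2p-2$, and it sends $1/(w-x)$ to $-\varphi_z(x)$. Writing $\cL_z$ for $\cL_v$ with $v=y\varphi_z$, we get
\begin{equation}
\cL_z=y\,M_z\Big[\tfrac\beta2Y^2+\big(1-\tfrac\beta2\big)Y'\Big],\qquad
M_zY=\sum_i\varphi_z(x_i)\ge0.\label{loop}
\end{equation}
Let $B_z$ be the disc of radius $y/2$ about $z$. Using area integrals, set
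\[
S_0(z)^2=1+\int_{B_z}|Y_0|^2,\qquad S(z)^2=S_0(z)^2+\int_{B_z}|Y|^2,\qquad \vartheta_z=\frac{\cL_z}{S(z)}.
\]
For the dilation $v(x)=x$ we write $\cL_v=\cL_\infty$, and we set $S_\infty^2=N^2+N\sum_ix_i^{\deg V}$ and $\vartheta_\infty=\cL_\infty/S_\infty$.

Fix $\tau=1/(4\gamma+4)$ and $\epsilon>0$ with $\epsilon(\gamma+1)(\gamma+2)<\tau$. Define a weight $b\ge1$ and a random variable $Z\ge1$ by
\begin{equation}
b(z)=\min_a\left(\frac{(\ell_a+|z-a|)^2}{\ell_a\,y}\right)^{\epsilon(\gamma_a+1)},\qquad
Z^2=1+\vartheta_\infty^2+\int_{|\vartheta_z|>b(z)}\frac{\vartheta_z^2}{b(z)^2}\,\frac{d^2z}{y^2}.\label{Z}
\end{equation}

\noindent{\bf Lemma 1.} {\it For every Lipschitz $f$, \ $\E[f^2Z^2]\lesssim\E f^2+\ell^2\cD(f)$.}

\medskip\noindent{\it Proof.} Fix $z$ and write $X=X_{y\varphi_z}$, $S=S(z)$, $\vartheta=\vartheta_z$, $b=b(z)$. Cauchy's estimates give $y|Y|+y^2|Y'|\lesssim S$ on the contour. By Eq.~\eqref{loop}, $\sum_i\varphi_z(x_i)\lesssim S$ and $|\cL_z|\lesssim S^2$. For $w\in B_z$,
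\[
|X\cdot\nabla Y(w)|=\Big|\sum_i\frac{y\varphi_z(x_i)}{(w-x_i)^2}\Big|\lesssim\frac Sy .
\]
Hence $|X\cdot\nabla S|\lesssim S$ and $|X\cdot\nabla\cL_z|\lesssim S^2$. For $\hat X=X/S$, Eq.~\eqref{ibp} applied to $F/S$ now gives
\begin{equation}
\E[\hat X\cdot\nabla F]=\E[F(\vartheta+O(1))],\qquad |\hat X\cdot\nabla\vartheta|\lesssim1.\label{norm}
\end{equation}
We have $S_0\gtrsim1+Ny^{\gamma+1}$ for $y\le1$ and $S_0\gtrsim Ny^2$ for $y\ge1$. In both cases $y^2/S\lesssim\ell^2$. The Cauchy--Schwarz inequality therefore yields
\[
|\hat X\cdot\nabla f|^2\lesssim\ell^2\sum_i\varphi_z(x_i)(\partial_if)^2 .
\]

Take $F=f^2\Theta(\vartheta)$ in Eq.~\eqref{norm}, where $\Theta(t)=t\min(1,|t|/b)^q$ and $q>1/\epsilon$ is fixed. We have $\Theta^2\le t\Theta$ and $0\le\Theta'\le(q+1)\Theta/t$. For each constant $C$ it follows that $C(|\Theta|+\Theta')\le\frac14t\Theta+O(b^{-q})$. Also $2|f\Theta\,\hat X\cdot\nabla f|\le\frac14f^2\Theta^2+4|\hat X\cdot\nabla f|^2$. Absorbing these terms, we obtain
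\[
\E\big[f^2\vartheta^2\mathbf 1_{|\vartheta|>b}\big]\le\E[f^2\vartheta\Theta(\vartheta)]
\lesssim b^{-q}\E f^2+\ell^2\,\E\sum_i\varphi_z(x_i)(\partial_if)^2 .
\]
Integrate this against $b^{-2}y^{-2}d^2z$. After rescaling at each $a$, the integral $\int b^{-q}y^{-2}d^2z$ is bounded because $q\epsilon>1$. The integral $\int\varphi_z(x)b^{-2}y^{-2}d^2z$ is bounded uniformly in $x$, because $\int\varphi_z(x)\,d\re z\lesssim y$ and $b^{-2}\le\sum_a\min(y/\ell_a,\ell_a/y)^{2\epsilon}$.

For the dilation, Eq.~\eqref{norm} holds with $S_\infty$ and $\vartheta_\infty$, and $|\hat X|^2\lesssim1/N\le\ell^2$. The same argument with $\Theta(t)=t$ bounds $\E[f^2\vartheta_\infty^2]$. \hfill$\square$

\bigskip
{\bf B.} The next statement is deterministic. It says that a configuration which nearly satisfies the loop equations is close to Dyson's density on every scale.

\medskip\noindent{\bf Lemma 2.} {\it For every configuration and every $z$ with $y=\im z>0$, \ $y|\Delta(z)|\lesssim Z\,b(z)$.}

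\medskip
We shall use the Helffer--Sj\"ostrand formula in the following form. If $\psi$ is supported in an interval $I$ of length $h$ and $|\psi^{(j)}|\lesssim h^{-j}$ for $j\le2$, then
\begin{equation}
\Big|\int\psi\,d\sigma\Big|\lesssim h^{-2}\int_I\int_0^hy\,|\Delta(t+iy)|\,dy\,dt.\label{HS}
\end{equation}
With $\epsilon'=\epsilon(\gamma+1)<\frac18$ and $y'=\im z'$, the definition of $b$ gives
\begin{equation}
\frac{b(z')}{b(z)}\le\left(\frac{(y+|z'-z|)^2}{yy'}\right)^{\epsilon'},\qquad
b(a+iy)\asymp(Ny^{\gamma_a+1})^\epsilon\quad(\ell_a\le y\lesssim1).\label{b}
\end{equation}
Moreover $b\lesssim N^\epsilon y^{-\epsilon'}$ on bounded sets, and $b\gtrsim N^\epsilon$ away from the real zeros of $Y_0$.

\medskip\noindent{\it Proof.} Suppose that $\Lambda=\sup_zy|\Delta|/(Zb)$ tends to infinity along a sequence of configurations. Choose $z_*=x_*+iy_*$ with
\[
s:=y_*|\Delta(z_*)|\ge\tfrac12\Lambda Zb(z_*).
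\]
Since $s\le2N$, we have $N\to\infty$ and $Z=o(N)$. We rescale at $z_*$ and show that the limit of $\Delta$ must vanish.

{\it The points $z_*$ are bounded.} The equilibrium equation gives $\int xV'\nu\,dx=N/2$, so $\cL_\infty=\beta N\int xV'd\sigma+O(N)$. From $S_\infty^2\lesssim N^2+|\cL_\infty|$ we get $|\cL_\infty|\lesssim NZ+Z^2$. Hence $|\int xV'd\sigma|\lesssim Z$. Let $\chi$ be a fixed smooth cutoff, equal to $1$ on an interval that contains the band and outside which $xV'\ge|x|$. Equation~\eqref{HS} bounds $\int\chi xV'd\sigma$ by $O(\Lambda ZN^\epsilon)$. Therefore $\sum_i(1-\chi(x_i))|x_i|\lesssim\Lambda ZN^\epsilon$.

As $\sigma$ has mass zero, $z\Delta(z)=\int x(z-x)^{-1}d\sigma(x)$. Splitting this integral with $\chi$, we find for large $|z|$ that
\begin{equation}
y|\Delta(z)|\lesssim\Lambda ZN^\epsilon/|z|.\label{far}
\end{equation}
Since $b\gtrsim N^\epsilon$ there, $z_*$ stays bounded.

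{\it The limit equation.} Put $s_0=S_0(z_*)$. Along a subsequence $s/(s_0+s)\to\alpha\in[0,1]$, and locally uniformly off the real axis
\[
\frac{y_*\Delta(x_*+y_*w)}{s}\to\tilde\Delta(w),\qquad
\frac{y_*Y_0(x_*+y_*w)}{s_0+s}\to\tilde Y_0(w).
\]
The first family is normal by Eq.~\eqref{b}. The second is normal because $Y_0^2$ is a polynomial of fixed degree. We have $\tilde Y_0\not\equiv0$ if $\alpha<1$, and
\begin{equation}
|\tilde\Delta(i)|=1,\qquad|\tilde\Delta(w)|\lesssim(1+|w|)^{2\epsilon'}|\im w|^{-1-\epsilon'}.\label{growth}
\end{equation}
Up to a constant factor and an increasing affine change of $w$, the function $\tilde Y_0$ has one of four forms in the upper half-plane:
\begin{itemize}
\item[(i)] a constant, possibly zero;
\item[(ii)] $w^{\gamma_a}$, coming from a zero $a$ outside the band;
\item[(iii)] $w^{\gamma_\pm}$, coming from an edge;
\item[(iv)] $A(w)\sqrt{w^2-1}$, if $y_*\not\to0$. Then $\tilde\Delta(iy)=O(y^{-2})$ at infinity, by Eq.~\eqref{far}.
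\end{itemize}

In Eq.~\eqref{loop} we may replace $Y^2$ by $Y^2-Y_0^2=\Delta^2-2Y_0\Delta$. Divide that equation by $s(s_0+s)$. On compact sets in $w$ we have $S\lesssim s_0+s$, so the term with $Y'$ is $O(1/s)$. The left side is $O(|\vartheta_z|/s)$, which tends to zero locally in $L^2$ by the definition of $Z$. Thus
\[
M_wQ=0\quad\text{for all }w,\qquad Q=\alpha\tilde\Delta^2-2\tilde Y_0\tilde\Delta .
\]
Since $|Q|\lesssim(1+|w|)^{\deg V}(1+|\im w|^{-3})$, we can open the contour onto the real axis. This gives $M_wQ=\pi^{-1}\int\varphi_w(t)\im Q(t+i0)\,dt$ in the sense of distributions. After normalization, $\varphi_w$ is an approximate identity as $\im w\to0$. Hence $\im Q(t+i0)=0$. By Schwarz reflection and the growth bound, $Q$ is a real polynomial.

{\it The case $\alpha=0$.} Here $\tilde\Delta=-Q/(2\tilde Y_0)$. A real zero $\tilde a$ of $\tilde Y_0$ comes from a zero $a$ with $|z_*-a|\lesssim y_*$, and $y_*/\ell_a\to\infty$ because $s_0\to\infty$. Equation~\eqref{b} then shows that $t\tilde\Delta(\tilde a+it)\to0$ as $t\downarrow0$. Also $\tilde\Delta$ has no nonreal poles. It follows that $\tilde\Delta$ is a polynomial in cases (i) and (ii), a polynomial divided by $\sqrt w$ in case (iii), and a polynomial divided by $\sqrt{w^2-1}$ in case (iv). In each case the decay along the imaginary axis forces $\tilde\Delta=0$.

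{\it The case $\alpha>0$.} Put $Y_1=\tilde Y_0/\alpha$ and $\tilde Y=Y_1-\tilde\Delta$. Then $\tilde Y^2=Y_1^2+Q/\alpha$ is a real polynomial, so $\tilde Y$ is continuous on the closed upper half-plane. The inequality in Eq.~\eqref{loop} passes to the limit. On the real axis we therefore have
\begin{equation}
\im\tilde Y\ge0,\qquad\re\tilde Y\cdot\im\tilde Y=0.\label{crit}
\end{equation}

In case (i), the polynomial $\tilde Y^2$ is bounded at $i\infty$. It is therefore constant, and $\tilde\Delta=0$.

In the other cases $\tilde Y^2/Y_1^2$ is rational and tends to $1$ at infinity, so $\tilde\Delta/Y_1$ is analytic there. In case (ii), $Y_1$ is a real polynomial of constant sign, and $\tilde\Delta$ is the Stieltjes transform of the compactly supported density $\tilde\mu=\im\tilde Y/\pi\ge0$. The coefficient of $1/w$ in $\tilde Y^2$ is $-2\int Y_1\tilde\mu\,dt$. It must vanish, so $\tilde\mu=0$ and $\tilde\Delta=0$.

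In case (iii), the expansion of $\tilde\Delta$ at infinity contains only odd powers of $\sqrt w$. Thus in both (iii) and (iv) we have $\tilde\Delta=O(|w|^{-3/2})$. We apply a maximum principle for distribution functions, of the kind used for Dyson's equation in \cite{BDLL}. The harmonic function $u(w)=\im\int_\infty^w\tilde\Delta$ is $C^1$ on the closed upper half-plane and vanishes at infinity. Its derivatives are
\[
u_x=\im Y_1-\im\tilde Y,\qquad u_y=\re Y_1-\re\tilde Y .
\]
Suppose that $\max u>0$, and let $x_0$ be the rightmost real point where the maximum is attained. There are points arbitrarily close to $x_0$ where $u_x<0$. At these points $\im\tilde Y>0$, since $\im Y_1\ge0$. By Eq.~\eqref{crit} and continuity, $\re\tilde Y(x_0)=0$. Hopf's lemma gives $u_y(x_0)<0$, that is, $\re Y_1(x_0)<0$.

By (H), this places $x_0$ to the left of the rescaled band. Then $u_x\le0$ on $(-\infty,x_0)$, so $u(x_0)\le0$, a contradiction. The mirror argument at the leftmost minimizer excludes $\min u<0$. Hence $\tilde\Delta=0$.

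In every case we contradict $|\tilde\Delta(i)|=1$. \hfill$\square$

\medskip
Let $D(x)=\sigma((-\infty,x])$ be the error in the counting function. Lemma 2 implies that for all real $x$
\begin{equation}
|D(x)-D(\pm1)|\lesssim Z\big(1+|x\mp1|/\ell_\pm\big)^\tau.\label{rigid}
\end{equation}
To see this, put $t=1+|x\mp1|/\ell_\pm$. Approximate the indicator of the interval between $\pm1$ and $x$, from above and from below, by smooth functions with transitions of width $h_0=\ell_\pm t^{-\gamma_\pm}$. The transitions have $\nu$-mass $O(1)$. Each approximant is a sum of $O(\log2t)$ bumps as in Eq.~\eqref{HS}, of widths at least $h_0$. Each bump contributes $O(Zt^{(\gamma+2)\epsilon'})$, and $(\gamma+2)\epsilon'<\tau$.

\bigskip
{\bf C.} Equation~\eqref{rigid} still allows a few levels far from the band. We now exclude them, treating the right side; the left side is symmetric.

For $\rho\ge\ell_+$ let $R(x)=R_1((x-1)/\rho)$, where $R_1$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $n_\rho=\sum_iR(x_i)$. For $x>1+\rho$,
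\[
|\partial_tR[x,t]|\lesssim(x-1+|t-1|)^{-2}+R'(t)/(x-1).
\]
Integrating by parts against $D(t)-D(1)$ and using Eq.~\eqref{rigid}, we get
\begin{equation}
\sum_jR[x,x_j]=R(x)G_0(x)+O\!\left(\frac Z{x-1}\Big(\frac{x-1}{\ell_+}\Big)^\tau\right).\label{force}
\end{equation}

Let $g$ be smooth, bounded, positive and nonincreasing, and take $v=Rg$. For $x>t$ we have $v[x,t]\le g(x)R[x,t]$, and the right side vanishes if $x\le1+\rho$. Since $R[x,t]\ge0$ everywhere,
\[
\sum_{i<j}v[x_i,x_j]\le\sum_{x_i>1+\rho}g(x_i)\sum_jR[x_i,x_j].
\]
By Eq.~\eqref{rigid}, the interval $(1+h,1+2h]$ contains $O(Z(h/\ell_+)^\tau)$ levels for $h\ge\rho$. We sum the errors in Eq.~\eqref{force}, and the terms $R'g$, over such dyadic intervals. The result is
\[
\cL_v\ge\sum_iR(x_i)(\beta gY_0-g')(x_i)-C\,\frac{\sup g}\rho\Big(\frac\rho{\ell_+}\Big)^{2\tau}Z^2 .
\]
On the other hand, Eq.~\eqref{ibp} gives $\E[f^2\cL_v]\le2\sup g\;\E[f^2n_\rho]^{1/2}\cD(f)^{1/2}$. We use these two inequalities twice.

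First fix $\rho=\rho_0$ so small that $A$ has no zero in $(1,1+3\rho_0]$, and take
\[
g(x)=\ell+\sum_{a>1}\ell_a\Big(\frac\pi2-\arctan\frac{x-a}{\ell_a}\Big).
\]
On $[1+\rho_0,\infty)$ we have $\beta gY_0-g'\gtrsim1$. Indeed both terms are nonnegative, $-g'\ge\frac12$ within $\ell_a$ of a zero $a$, and $Y_0\gtrsim1/\ell$ elsewhere. Since $\ell N^{2\tau}\to0$, Lemma 1 gives
\[
\E[f^2n_{\rho_0}]\lesssim\ell^2\cD(f)+o(1)\,\E f^2 .
\]

Next take $\rho=K\ell_+$ with $K$ a large constant, and let $g$ be the constant $K^{-\gamma_+}\ell_+$. Then $gY_0\gtrsim1$ on $[1+\rho,1+2\rho_0]$, so $\cL_v\ge c(n_\rho-n_{\rho_0})-CZ^2/K$. Hence, with constants independent of $K$,
\[
\E[f^2n_{K\ell_+}]\lesssim\ell^2\cD(f)+(K^{-1}+o(1))\,\E f^2 .
\]

Let $\cG$ be the event that $Z\le K$ and all levels lie in $(-1-2K\ell_-,1+2K\ell_+)$. By the last estimate and Lemma 1, we can fix $K$ so that for all large $N$ and all $f$
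\begin{equation}
\E[f^2\mathbf 1_{\cG^c}]\le\tfrac12\E f^2+C\ell^2\cD(f).\label{hardy}
\end{equation}
Taking $f=1$ shows that $\cG$ has probability at least $\frac12$.

On $\cG$ the function $D$ vanishes at $\pm(1+2K\ell_\pm)$. By Eq.~\eqref{rigid}, there is a constant $T$ such that $\cG$ is contained in the set $\cC$ defined by
\begin{equation}
-1-T\ell_-\le x_1,\qquad x_N\le1+T\ell_+,\qquad
|D(t)|\le T\min_\pm\big(1+|t\mp1|/\ell_\pm\big)^\tau\ \text{ for all }t.\label{C}
\end{equation}
A bound on the number of levels in $(-\infty,t]$ is a condition of the form $x_j\le t$ or $x_j>t$. Therefore $\cC$ is convex.

\bigskip
{\bf D.} We now bound the Hessian of $\cH$ on $\cC$. Let $L\ge T$ be a large constant and $\rho_\pm=L\ell_\pm$. We call the intervals $|x\mp1|\le2\rho_\pm$ the cores.

Choose a smooth function $d(x)\asymp\min_\pm(\rho_\pm+|x\mp1|)$ with $|d'|\lesssim1$. Choose also a smooth positive function $\hat\nu\ge\nu$ which equals $\nu$ on $[-1+\rho_-,1-\rho_+]$ and satisfies $\hat\nu\asymp Nd^{\gamma_\pm}$ and $|\hat\nu'|\lesssim\hat\nu/d$ for $0\le\pm x\le2$. The constants here do not depend on $L$. For small $\eta>0$ put
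\[
J(x,t)=\frac1{(x-t)^2}\,R_1\!\left(\frac{|x-t|}{\eta(d(x)+d(t))}\right)\le\frac1{(x-t)^2}.
\]
We use the ground-state substitution familiar from fractional Hardy inequalities \cite{FS}, with the level spacing $1/\hat\nu$ as the comparison function. It amounts to the inequality $(u_i-u_j)^2\ge(1-r)u_i^2+(1-1/r)u_j^2$ with $r=\hat\nu(x_i)/\hat\nu(x_j)$, and it gives
\begin{equation}
u\cdot(\nabla^2\cH)u\ge\beta\sum_i\kappa(x_i)u_i^2,\qquad
\kappa(x)=NV''(x)+\sum_jJ(x,x_j)\Big(1-\frac{\hat\nu(x)}{\hat\nu(x_j)}\Big).\label{kappa}
\end{equation}
Here and below $\nabla^2\cH$ denotes the Hessian matrix. Let $\kappa_0$ be the expression obtained from $\kappa$ by replacing the sum with an integral against $\nu$.

Suppose first that $x$ is in the band and outside the cores. Differentiating the equilibrium equation gives
\begin{equation}
NV''(x)={\rm p.v.}\!\int_{\mathbb R}\frac{\nu(x)-\nu(t)}{(x-t)^2}\,dt.\label{Vpp}
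\end{equation}
Consequently
\[
\kappa_0(x)=\nu(x)\int_{\mathbb R}J(x,t)\Big(1-\frac{\nu(t)}{\hat\nu(t)}\Big)dt
+{\rm p.v.}\!\int_{\mathbb R}\Big(\frac1{(x-t)^2}-J(x,t)\Big)(\nu(x)-\nu(t))\,dt .
\]
The first integrand is nonnegative, and the region $|t|>1$ contributes at least $c\,\nu(x)/d(x)$. The second integral extends over $|t-x|\lesssim\eta d(x)$, where $|\nu^{(j)}(t)|\lesssim\nu(x)/d(x)^j$. Replacing $d(t)$ by $d(x)$ in the cutoff changes it by $O(\eta\nu/d)$. The kernel is then even in $t-x$, and Taylor's formula bounds the rest by $O(\eta\nu/d)$. We fix $\eta$ small, independently of $L$, and obtain $\kappa_0\ge c\,\hat\nu/d$.

Suppose next that $|x-1|\le2\rho_+$. The function
\[
F(z)=NV''(z)+\int_{t<1-5\rho_+}\frac{\nu(t)\,dt}{(z-t)^2}
=Y_0'(z)-\int_{t>1-5\rho_+}\frac{\nu(t)\,dt}{(z-t)^2}
\]
is analytic for $|z-1|<5\rho_+$. On the circle $|z-1|=4\rho_+$ it is $O(N\rho_+^{\gamma_++1}|\im z|^{-2})$. Since $\log|F|$ is subharmonic, $|F(x)|\lesssim N\rho_+^{\gamma_+-1}$. Thus $\kappa_0(x)\ge F(x)-\hat\nu(x)\int J\,dt\ge-C\hat\nu(x)/d(x)$. The left core is treated in the same way.

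It remains to compare $\kappa$ with $\kappa_0$. Integration by parts gives
\[
|\kappa(x)-\kappa_0(x)|\lesssim\int\left[\frac1{(d(x)+|x-t|)^3}
+\frac{\hat\nu(x)}{(d(x)+|x-t|)^2\,\hat\nu(t)d(t)}\right]|D(t)|\,dt .
\]
On the side of the edge $\pm1$ we have $\hat\nu d\asymp(d/\ell_\pm)^{\gamma_\pm+1}$ and $d/\ell_\pm\gtrsim L$. By Eq.~\eqref{C}, the first term contributes $O(T(d(x)/\ell_\pm)^\tau d(x)^{-2})$. In the second term $|D|/(\hat\nu d)\lesssim T/L$. Both contributions are therefore $O(TL^{-1}\hat\nu(x)/d(x))$.

We now fix $L$ large. Since $\hat\nu/d\asymp Nd^{\gamma_\pm-1}$, every configuration in $\cC$ satisfies
\[
\kappa(x_i)\ge c\,\ell^{-2}\ \text{ outside the cores},\qquad
\kappa(x_i)\ge-C\ell_\pm^{-2}\ \text{ in the cores}.
\]
By Eq.~\eqref{C}, each core contains at most $k$ levels, for a constant $k$. Moreover, the $k$ outermost levels on each side lie within $O(\ell_\pm)$ of the edge. For a large constant $C_1$ the function
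\[
\Psi=C_1\sum_{i\le k}\Big(\frac{x_i+1}{\ell_-}\Big)^2+C_1\sum_{i>N-k}\Big(\frac{x_i-1}{\ell_+}\Big)^2
\]
is thus bounded on $\cC$ uniformly in $N$, and the Hessian of $\cH+\Psi$ is at least $c\,\ell^{-2}$ there.

Apply the Brascamp--Lieb inequality \cite{BL} to $e^{-\cH-\Psi}$ on the convex set $\cC$. Removing the bounded factor $e^{-\Psi}$ changes only the constant \cite{HoS}. So for each $f$ there is a number $c_f$ with $\E[(f-c_f)^2\mathbf 1_\cC]\lesssim\ell^2\cD(f)$. Adding Eq.~\eqref{hardy} for $f-c_f$, we get
\[
\Var f\le\E(f-c_f)^2\lesssim\ell^2\cD(f).
\]
This is the lower bound in Eq.~\eqref{main}.

\bigskip
{\bf E.} For the upper bound we exhibit slow observables. Equation~\eqref{ibp} with $F=\cL_v$, together with $\E\cL_{vv'}=0$, gives
\[
\E\cL_v^2=\E\Big[\sum_i(v'^2+\beta NV''v^2)(x_i)+\beta\sum_{i<j}v[x_i,x_j]^2\Big].
\]
Equation~\eqref{ibp} and the Cauchy--Schwarz inequality also give
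\begin{equation}
\Var f\ge\frac{(\E[X_v\cdot\nabla f])^2}{\E\cL_v^2}.\label{CR}
\end{equation}
Take $v=1$ and $f=\sum_ix_i$. The identity $\E\cL_\infty=0$ implies $\E\sum_ix_i^{\deg V}\lesssim N$, so $\E\cL_v^2\lesssim N^2$ and $\Var f\gtrsim1$. Since $\cD(f)=N$, we have $\lambda_N\lesssim N$. This settles the case $\gamma=1$.

If $\gamma>1$, choose a zero $a$ with $\gamma_a=\gamma$; by reflection we may assume $a\ge1$. Put $a_*=a$ if $a>1$. If $a=1$, put $a_*=1+t\ell$ with a large constant $t>2K$. Let $\zeta=(x_N-a_*)/\ell$, and take the ramp $R$ with $\rho=(a_*-1)/2$. For $0\le\zeta\le2$ we have
\[
\sum_{j<N}\frac1{x_N-x_j}\ge\sum_jR[x_N,x_j].
\]
Equation~\eqref{force} then gives
\[
\ell\,\partial_N\cH\le\beta\ell Y_0(x_N)+\delta Z\le C_t+\delta Z .
\]
Here $\delta\lesssim\ell N^\tau$ if $a>1$, and $\delta\lesssim t^{\tau-1}$ if $a=1$. In both cases $\delta$ can be made as small as we wish.

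Let $f=\min(\zeta_+,1)$, and put $e_0=\E f^2>0$ and $e_1=\ell^2\cD(f)=\mathbb P(0<\zeta<1)$. For the tent function $F=(1-|\zeta-1|)_+$, integration by parts in $x_N$ gives $\E\partial_NF=\E[F\partial_N\cH]$. We have $F\le f\mathbf 1_{0<\zeta<2}$ and $\mathbb P(1<\zeta<2)\le e_0$. Hence, by Lemma 1,
\[
e_1-e_0\le\E[F(C_t+\delta Z)]\le C_t\,e_0^{1/2}(e_0+e_1)^{1/2}+C\delta(e_0+e_1).
\]
For small $\delta$ this implies $e_1\lesssim e_0$. The function $f$ vanishes on $\cG$, so $\Var f\ge e_0/2$. Therefore $\lambda_N\lesssim\ell^{-2}$, and Theorem 1 is proved.

\bigskip
{\bf F.} Under (H), Theorem 2 follows from Theorem 1, since $\gamma=1$ exactly when $A$ has no real zero. There are two ways for (H) to fail.

{\it Several bands, or a single band with $A$ negative somewhere.} Let
\[
U(x)=V(x)-\frac1N\int\log|x-t|\,\nu(t)\,dt-{\rm const}
\]
be the effective potential, normalized so that $U\ge0$ with equality on the support. With several bands, $U$ is positive somewhere in each gap \cite{DKM}. With one band, $U'=Y_0/N$ outside it. In either case there is a barrier: a point $x'$ of the support, a point $x''$, and an open interval $I$ strictly between them with $\inf_IU>U(x'')$.

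Pick a level at random and condition on the others. By the large deviation principle \cite[Sec.~2.6]{AGZ}, their empirical measure has bounded second moment and lies in any prescribed weak neighborhood of $\nu/N$, except with probability $e^{-cN^2}$. Along such a convergent sequence the logarithmic potentials converge in $L^1_{\rm loc}$, and they exceed their continuous limit by at most $o(1)$ on compact sets. Together with Jensen's inequality and the growth of $V$, this shows that the chosen level lies in a fixed open interval $I'$ with conditional probability $\exp\{-\beta N\inf_{I'}U+o(N)\}$.

Take $f=\sum_i\phi(x_i)$, where $\phi$ is a smooth unit step across $I$. Then $\cD(f)\le\exp\{-\beta N\inf_IU+o(N)\}$. The variance of $f$ is at least its mean conditional variance, which is at least $\exp\{-\beta NU(x'')-o(N)\}$. Hence $\lambda_N\to0$.

{\it A single band, with a zero $a\in(-1,1)$ of $A$.} This zero has order at least $2$. Fix a smooth bump $\xi_0\not\equiv0$ supported in $[1,2]$, and put $\xi(x)=\xi_0((x-a)/h)$ for small $h$. In Eq.~\eqref{CR} take $v=N\xi/\nu$, which does not depend on $N$, and $f=\sum_i\phi(x_i)$ with $\phi'=\xi/h$. Convergence of the empirical measure and Eq.~\eqref{Vpp} give
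\[
\frac{\E[X_v\cdot\nabla f]}N\to\int\xi_0^2,\qquad
\frac{\E\cL_v^2}{N^2}\to\frac\beta2\iint\xi_0[x,t]^2\,dx\,dt,\qquad
\lim\frac{\cD(f)}N=O(h).
\]
So $\limsup\lambda_N/N=O(h)$ for every small $h$. This proves Theorem 2.

For Theorem 3, functions of the eigenvalues show that the matrix gap is at most $\lambda_N$. We therefore need only the lower bound under (H). Write $\mathbf H=W\operatorname{diag}(x)W^*$, with $W$ Haar distributed on $SU(N)$ and independent of $x$. For a Lipschitz function $F(\mathbf H)$, let $\bar F(x)$ and $f(x)^2$ be its mean and variance in $W$. Then $\Var F=\Var\bar F+\E f^2$, and both $\cD(\bar F)$ and $\cD(f)$ are at most $\E|\nabla F|^2$.

Theorem 1 bounds $\Var\bar F$. On $\cG$ the operator norm of $\mathbf H$ is at most $2$, so $|\nabla_WF|\le4|\nabla F|$. The Poincar\'e constant of $SU(N)$ is $O(1/N)$ \cite[Sec.~4.4]{AGZ}. Hence $\E[f^2\mathbf 1_\cG]\lesssim N^{-1}\E|\nabla F|^2$. Since $N^{-1}\le\ell^2$, Eq.~\eqref{hardy} gives $\E f^2\lesssim\ell^2\E|\nabla F|^2$. This proves Theorem 3.

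\bigskip
To conclude, for a fixed polynomial potential satisfying (H), the relaxation time of the whole ensemble is comparable to $\ell^2$. Here $\ell$ is the larger of $N^{-1/2}$ and the largest microscopic length attached to a real zero of the continued Dyson density. The exponent is the same for all $\beta>0$, and zeros outside the spectrum enter on the same footing as multicritical edges. We have not identified the constant in front of the power of $N$, nor treated couplings that vary with $N$. When the density vanishes inside the band we have shown only that $\lambda_N=o(N)$, and the exact order remains open.

\begin{thebibliography}{99}
\bibitem{Dyson} F. J. Dyson, J. Math. Phys. {\bf 3}, 1191 (1962).
\bibitem{MP} E. Marinari and G. Parisi, Phys. Lett. B {\bf 240}, 375 (1990).
\bibitem{DKM} P. Deift, T. Kriecherbauer, and K. T.-R. McLaughlin, J. Approx. Theory {\bf 95}, 388 (1998).
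\bibitem{KF} E. Kanzieper and V. Freilikher, {\it Novel universal correlations in invariant random-matrix models}, Phys. Rev. Lett. {\bf 78}, 3806 (1997); chao-dyn/9701006.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. {\bf 22}, 366 (1976). We use the following form: a probability density $e^{-\Phi}$ on a convex set, with the Hessian of $\Phi$ at least $\lambda>0$, satisfies $\Var f\le\lambda^{-1}\E|\nabla f|^2$.
\bibitem{CL} D. Chafa\"{\i} and J. Lehec, in {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Math. {\bf 2256} (Springer, 2020), p. 219.
\bibitem{BEY} P. Bourgade, L. Erd\H os, and H.-T. Yau, J. Math. Phys. {\bf 53}, 095221 (2012); arXiv:1201.2283.
\bibitem{BS} P. Biane and R. Speicher, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 37}, 581 (2001).
\bibitem{DGM} C. Donati-Martin, B. Groux, and M. Ma\"{\i}da, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 54}, 1805 (2018).
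\bibitem{BB} M. J. Bowick and E. Br\'ezin, Phys. Lett. B {\bf 268}, 21 (1991).
\bibitem{CV} T. Claeys and M. Vanlessen, Commun. Math. Phys. {\bf 273}, 499 (2007); T. Claeys, A. Its, and I. Krasovsky, Commun. Pure Appl. Math. {\bf 63}, 362 (2010).
\bibitem{DDL} D. Dai, J.-H. Du, and C. Lu, {\it Asymptotics of Hankel determinants for potentials with singular edge points}, arXiv:2609.26412.
\bibitem{BBCG} D. Bakry, F. Barthe, P. Cattiaux, and A.~Guillin, Electron. Commun. Probab. {\bf 13}, 60 (2008).
\bibitem{Joh} K. Johansson, Duke Math. J. {\bf 91}, 151 (1998).
\bibitem{BMP} P. Bourgade, K. Mody, and M. Pain, Commun. Math. Phys. {\bf 390}, 1017 (2022).
\bibitem{BDLL} C. Bertucci, M. Debbah, J.-M. Lasry, and P.-L. Lions, J. Math. Pures Appl. {\bf 164}, 27 (2022).
\bibitem{FS} R. L. Frank and R. Seiringer, J. Funct. Anal. {\bf 255}, 3407 (2008).
\bibitem{HoS} R. Holley and D. Stroock, J. Stat. Phys. {\bf 46}, 1159 (1987).
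\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni, {\it An Introduction to Random Matrices} (Cambridge University Press, 2010).
\end{thebibliography}
\end{document}
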